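# Angular Measures of Lipschitz Generators and Gaussian VAEs with Heavy-tailed Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model used for risk assessment must reproduce the directions in which extremes occur, that is, their angular measure. A ReLU network fed with $n$ independent Pareto variables gives at most $n$ such directions when it preserves the order of their tail. We ask what remains of this obstruction when only the Lipschitz constant of the network is controlled, and whether it applies to a variational autoencoder (VAE). Let $\alpha$ be the common tail index and $m$ the dimension of the data. A deterministic Lipschitz generator attains exactly the atomic angular measures whose weights satisfy $\sum_i p_i^{1/(1+\alpha)}<\infty$. We determine the least Lipschitz constant up to a factor depending only on $\alpha$. A Gaussian decoder behaves differently. With a single latent variable and Lipschitz mean and scale, it generates exactly every positive angular density of smoothness $s>\alpha(m-1)$. This threshold is sharp: the statement fails at $s=\alpha(m-1)$, in every latent dimension.

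## 1 Introduction

Estimating the probability of joint floods or joint losses requires samples beyond the range of the data. A Lipschitz network cannot turn Gaussian noise into a heavy-tailed vector, so a common remedy is to give the prior independent heavy-tailed coordinates (Jaini et al., 2020; Huster et al., 2021). This fixes the size of the extremes but not their dependence. Lafon, Naveau and Fablet (2023) showed that a ReLU network then produces at most one extreme direction per latent tail. This led them to a VAE that samples the radius and the angle separately.

Their result has two restrictions. It concerns one finite network, whereas the obstruction to heavy tails needs only Lipschitz continuity. It also concerns deterministic generators, whereas the model it motivates is a VAE. We remove both restrictions and ask which angular measures can be generated.

**Related works:** Girard et al. (2024) approximate extremal dependence with heavy-tailed generators by letting the latent dimension $n$ grow, with an error bound of order $n^{-1/(m-1)}$. Lhaut et al. (2026) and Gupta and Deo (2026) avoid the obstruction through a polar decomposition. Turner (2026) computes the tail measure of asymptotically homogeneous decoders. To our knowledge, the angular measures attainable under a Lipschitz condition alone have not been determined, and no exact representation result is known for Gaussian decoders.

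Several of our tools have antecedents. Our curves resemble strategies for searching a star of rays (Baeza-Yates et al., 1993), and the Rényi entropy of order $1/(1+\alpha)$ also governs guessing moments (Arıkan, 1996). Salmona et al. (2022) bound from below the Lipschitz constant needed to separate modes. Multiscale Gaussian approximation with signed coefficients is studied by Hangelbroek and Ron (2010), and our smoothness threshold has the form familiar from nonlinear approximation (DeVore, 1998). We discretize mixing measures by matching moments, as in Ghosal and van der Vaart (2001).

**Main contributions:**

- We characterize the angular measures of deterministic Lipschitz generators whose tail has the same order as that of the prior. A two-sided budget inequality replaces the bound on the number of atoms (Proposition 2).
- We prove that a Gaussian VAE with Lipschitz decoder generates every positive $C^s$ angular density if and only if $s>\alpha(m-1)$ (Proposition 3).
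- We show that both results also describe what ReLU networks of growing size can reach with bounded Lipschitz constants (Proposition 1).

**Organization of the paper:** Section 2 sets up the models. Section 3 states the main results, Section 4 presents the two constructions behind them, and Section 5 concludes. Classical facts are collected in Appendix A and all proofs are in Appendix B.

## 2 Background

Throughout, $\alpha>0$, $m\ge2$, and
$$d=m-1,\qquad q=\frac1{1+\alpha},\qquad \nu(dt)=\alpha t^{-\alpha-1}dt\ \text{ on }(0,\infty).$$
We write $|\cdot|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^m$, and $\varsigma$ for the uniform probability on $\mathbb S$.

### 2.1 Generative Framework

**Condition 1.** The prior $Z\in\mathbb R^n$ has i.i.d. coordinates, which are either non-negative or symmetric. The function $\bar F(u)=P(Z_1>u)$ is regularly varying with index $-\alpha$.

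We assume this condition throughout. It covers Pareto and Student coordinates. Let $\mathcal A$ be the set of canonical basis vectors of $\mathbb R^n$, together with their opposites in the symmetric case. Its cardinality $N\in\{n,2n\}$ is the number of latent tails.

A *decoder* is a map $f=(\mu,\sigma):\mathbb R^n\to\mathbb R^m\times[0,\infty)^m$. Its output is
$$X=\mu(Z)+\sigma(Z)\odot W,\tag{1}$$
where $W\sim\mathcal N(0,I_m)$ is independent of $Z$ and $\odot$ is the coordinatewise product. This is the sampling scheme of the usual Gaussian VAE with a heavy-tailed prior. The decoder is *deterministic* if $\sigma=0$, as in a GAN.

We call $f$ $L$-Lipschitz if $|f(z)-f(z')|\le L\|z-z'\|_1$. We write $G_{(a,b)}$ for the law of $a+b\odot W$.

### 2.2 Multivariate Extremes

For a finite non-zero measure $H$ on $\mathbb S$, let $\Lambda_H$ be the image of $\nu\otimes H$ under $(r,v)\mapsto rv$. A *test function* is a bounded Lipschitz function that vanishes near the origin.

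**Definition 1.** A decoder *generates* $H$ if, for every test function $\psi$,
$$\lim_{u\to\infty}\frac{E\,\psi(X/u)}{\bar F(u)}=\int\psi\,d\Lambda_H.\tag{2}$$

Equivalently, $X$ has multivariate regular variation with angular measure $H/H(\mathbb S)$, and $P(|X|>u)\sim H(\mathbb S)\bar F(u)$. Multiplying $f$ by $c>0$ multiplies $H$ by $c^\alpha$, so the mass of $H$ affects only the Lipschitz constant.

**Remark 1.** Definition 1 requires the output and the prior to have tails of the same order. This is the purpose of a heavy-tailed prior, and it is implicit in Lafon et al. (2023). The requirement matters. The map $z\mapsto\sqrt z(\cos\sqrt z,\sin\sqrt z)$ is Lipschitz on $[1,\infty)$, and it sends a Pareto variable to a vector with uniform angular measure and tail index $2\alpha$.

## 3 Angular Measures Sampled by Lipschitz Models

### 3.1 Reduction to Curves

A Lipschitz map need not have a limiting direction along a ray. Its extremes are nevertheless described by $N$ curves.

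**Proposition 1.** *For given $H$ and $L$, the following are equivalent.*

*(a) Some $L$-Lipschitz decoder generates $H$.*

*(b) There are $L$-Lipschitz ReLU decoders $f_j$, with $\sup_j|f_j(0)|<\infty$, and thresholds $u_j\to\infty$, such that the outputs $X_j$ satisfy $E\psi(X_j/u_j)/\bar F(u_j)\to\int\psi\,d\Lambda_H$ for every test function $\psi$.*

*(c) There are $L$-Lipschitz curves $\gamma_e:[0,\infty)\to\mathbb R^m\times[0,\infty)^m$, $e\in\mathcal A$, with $\gamma_e(0)=0$ and*
$$\Lambda_H=\sum_{e\in\mathcal A}\int_0^\infty G_{\gamma_e(t)}\,\nu(dt)\quad\text{on }\mathbb R^m\setminus\{0\}.\tag{3}$$

*The same equivalence holds for deterministic decoders and curves in $\mathbb R^m\times\{0\}$. When (c) holds, one hidden layer suffices in (b), for any sequence $u_j\to\infty$.*

A fixed ReLU network is eventually affine along each half-axis, so its curves are straight lines. In the deterministic case this gives at most $N$ atoms, the bound of Lafon et al. (2023).

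### 3.2 Deterministic Generators

Let $\Phi(x)=\max(x,x^q)$.

**Proposition 2.**

*(i) If a deterministic $L$-Lipschitz decoder generates $H$, then $H=\sum_iw_i\delta_{v_i}$ for at most countably many distinct $v_i$, and*
$$\sum_i\Phi(w_i/L^\alpha)\le N.\tag{4}$$

*(ii) Conversely, if $H=\sum_iw_i\delta_{v_i}$ and*
$$\sum_i\Phi(w_i/L^\alpha)\le\frac N{8(\alpha+4)},$$
*then some deterministic $L$-Lipschitz decoder generates $H$.*

Thus a light atom uses only a fraction of a latent tail, and infinitely many atoms can share one. Equality holds in (4) for $N$ straight lines of speed $L$.

**Corollary 1.** *In any latent dimension, a probability $S$ on $\mathbb S$ is generated by a deterministic Lipschitz decoder if and only if it is atomic and its weights $p_i$ have finite Rényi entropy*
$$\mathcal R(S)=\frac1{1-q}\log\sum_ip_i^q.$$
*For $N=1$, the infimum $L^*$ of the admissible Lipschitz constants satisfies*
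$$e^{\mathcal R(S)}\le L^*\le\big(8(\alpha+4)\big)^{1+1/\alpha}e^{\mathcal R(S)}.$$

For example, weights $p_i\propto i^{-a}$ are attainable exactly when $a>1+\alpha$. The positions of the atoms play no role.

### 3.3 Gaussian Decoders

By Proposition 2, a deterministic Lipschitz generator never produces an angular density. Decoder noise changes this.

**Proposition 3.**

*(i) Let $s>\alpha(m-1)$ and let $g\in C^s(\mathbb S)$ be strictly positive. Then $g\varsigma$ is generated by a Lipschitz decoder with $n=1$. The coordinates of $\sigma$ can be taken equal and bounded away from zero.*

*(ii) There is a strictly positive $g\in C^{\alpha(m-1)}(\mathbb S)$ such that $g\varsigma$ is generated by no Lipschitz decoder, for any $n$.*

Consider a target with a smooth positive angular density, and fix the prior. Deterministic ReLU networks that converge to it as in Proposition 1(b) must have Lipschitz constants tending to infinity, whatever their width and depth. Gaussian VAEs with one hidden layer converge to it with bounded Lipschitz constants.

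**Remark 2.** The proof of Proposition 2 works with any norm on $\mathbb R^m$. It therefore applies on the simplex, where it gives non-negative generators. For Proposition 3(i), a positive $C^s$ density on the closed positive part of $\mathbb S$ can be extended to a positive $C^s$ function on $\mathbb S$. One then rejects the samples that fall outside the orthant.

## 4 Proposed Construction

### 4.1 Intuition Behind the Exponents

This subsection is heuristic. Suppose a curve of speed $L$ spends a fraction $\varphi$ of its time on a given ray. Around time $t$ it can go out to a distance of about $L\varphi t$. The ray then receives weight $w\approx\varphi(L\varphi)^\alpha$, so $\varphi\approx(w/L^\alpha)^q$. Adding these fractions suggests (4).

To resolve a $C^s$ density at scale $\tau$, one needs about $\tau^{-d}$ Gaussian bumps, each of weight $\tau^{s+d}$. Each bump is a ray in the space of pairs $(\mu,\sigma)$. Together they take a fraction $\tau^{q(s-\alpha d)}$ of the time. This is summable over dyadic scales exactly when $s>\alpha d$.

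### 4.2 Visiting Countably Many Rays

**Proposition 4.** *Let $v_i$ be at most countably many unit vectors of a Euclidean space, and let $w_i>0$ satisfy $\sum_iw_i^q\le1/K$, where $K=4(\alpha+4)$. There is a $1$-Lipschitz curve $\gamma:[0,\infty)\to\bigcup_i\mathbb R_+v_i$ with $\gamma(0)=0$ such that, outside the origin, the image of $\nu$ under $\gamma$ is $\Lambda_H$ with $H=\sum_iw_i\delta_{v_i}$.*

### 4.3 Exact Mixtures of Projected Gaussians

For $v\in\mathbb S$ and $\tau\in(0,1]$, let $Y=v+\tau W$ and $z_\tau=E|Y|^\alpha$. The number $z_\tau$ does not depend on $v$, and it is bounded above and away from zero. Let $K_\tau(\cdot,v)$ be the density, with respect to $\varsigma$, of the probability
$$A\mapsto z_\tau^{-1}E\big[|Y|^\alpha\mathbf 1\{Y/|Y|\in A\}\big].$$
The substitution $r=t|Y|$ gives
$$\int_0^\infty G_{t(v,\tau\mathbf 1)}\,\nu(dt)=z_\tau\,\Lambda_{K_\tau(\cdot,v)\varsigma},\qquad \mathbf 1=(1,\dots,1).\tag{5}$$

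**Proposition 5.** *Let $s>\alpha d$ and let $g\in C^s(\mathbb S)$ be strictly positive. There are $v_i\in\mathbb S$, $\tau_i\in(0,1]$ and $\omega_i>0$ such that*
$$g=\sum_i\omega_iK_{\tau_i}(\cdot,v_i),\qquad\sum_i\omega_i^q<\infty.$$

## 5 Conclusion

Under a Lipschitz condition alone, the angular measure of a deterministic generator remains atomic, and an entropy condition replaces the bound on the number of atoms. A Gaussian VAE escapes this obstruction without a polar decomposition, for all positive densities of smoothness above $\alpha(m-1)$.

These results concern representation, and we make no claim that training finds our decoders. Proposition 3 identifies the smoothness classes that are fully attainable, but it does not characterize individual densities. Decoders with full covariance matrices are not covered.

## Appendix A. Additional Notions

### A.1 Regular Variation

Under Condition 1, for every test function $\psi$ on $\mathbb R^n$,
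$$\frac{E\,\psi(Z/u)}{\bar F(u)}\to\sum_{e\in\mathcal A}\int\psi(te)\,\nu(dt)\tag{6}$$
(Resnick, 2007, Section 6.5). Karamata's theorem gives, for $\eta>0$,
$$\frac{E\big[\|Z/u\|_1^{\alpha+1}\mathbf 1\{\|Z\|_1\le\eta u\}\big]}{\bar F(u)}\to N\alpha\eta.\tag{7}$$
We also use that weak convergence of finite measures is uniform over uniformly bounded, uniformly Lipschitz families of functions.

### A.2 Polynomials on the Sphere

The Hölder norms $\|\cdot\|_{C^s}\ge\|\cdot\|_\infty$ are defined through a fixed finite atlas. For integer $s$, $C^s$ means $s$ times continuously differentiable. Let $\Pi_\ell$ be the space of restrictions to $\mathbb S$ of polynomials of degree at most $\ell$. Its dimension is $O(\ell^d)$. We use the following facts (see Dai and Xu, 2013).

- *Jackson.* For $s>0$ and $h\in C^s$, some $P\in\Pi_\ell$ satisfies $\|h-P\|_\infty\le J_s\ell^{-s}\|h\|_{C^s}$.
- *Bernstein.* Each $h\in\Pi_\ell$ is $\ell\|h\|_\infty$-Lipschitz for the geodesic distance.
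- *Funk–Hecke.* An integral operator whose kernel is a continuous function of $\theta\cdot v$ maps $\Pi_\ell$ into itself.
- *Tchakaloff.* Each finite positive measure on $\mathbb S$ agrees on $\Pi_\ell$ with a positive measure carried by at most $\dim\Pi_\ell$ points.

## Appendix B. Proofs

The proofs follow the order of the statements. Those of Propositions 4 and 5 do not use the earlier ones. Constants $C$ may change from line to line.

### B.1 Proof of Proposition 1

**Step 1: A uniform expansion.** Fix a test function $\psi$ and put $\Psi(y)=\int\psi\,dG_y$. This function is bounded and Lipschitz. Since $|\psi(x)|\le C|x|^{\alpha+1}$, we also have $|\Psi(y)|\le C|y|^{\alpha+1}$.

Let $f_u(z)=(f(uz)-f(0))/u$. We claim that
$$\frac{E\,\psi(X/u)}{\bar F(u)}=\sum_e\int\Psi(f_u(te))\,\nu(dt)+o(1),\tag{8}$$
uniformly over $L$-Lipschitz decoders with $f(0)$ in a bounded set.

We have $E\psi(X/u)=E\Psi(f_u(Z/u)+f(0)/u)$. Let $\chi:\mathbb R^n\to[0,1]$ be Lipschitz, equal to $0$ for $\|z\|_1\le\eta/2$ and to $1$ for $\|z\|_1\ge\eta$. Split both sides of (8) using $\chi$ and $1-\chi$.

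In the part weighted by $\chi$, removing $f(0)/u$ costs $O(1/u)$. By (6), the finite measures $\chi(z)P(Z/u\in dz)/\bar F(u)$ converge weakly. The functions $\Psi\circ f_u$ are uniformly bounded and uniformly Lipschitz. Hence the two sides differ by $o(1)$ on this part.

In the part weighted by $1-\chi$, the left side is at most $Cu^{-\alpha-1}/\bar F(u)+C\eta+o(1)$ in absolute value, by (7). The right side is at most $C\eta$. Letting $u\to\infty$ and then $\eta\to0$ proves (8).

**Step 2: (a) or (b) implies (c).** The curves $t\mapsto f_u(te)$, or $t\mapsto(f_j)_{u_j}(te)$, are $L$-Lipschitz and start at $0$. By the Arzelà–Ascoli theorem, they converge locally uniformly along a subsequence to curves $\gamma_e$. The integrands in (8) are dominated by $C\min(1,t^{\alpha+1})$, which is $\nu$-integrable. Passing to the limit for every $\psi$ gives (3).

**Step 3: (c) implies (a).** If the curves $\gamma_e$ satisfy (3), so do the rescaled curves
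$$t\mapsto\gamma_e(rt)/r,\qquad r>0.\tag{9}$$
Indeed,
$$\sum_e\int\Psi(\gamma_e(rt)/r)\,\nu(dt)=r^\alpha\int\psi(x/r)\,\Lambda_H(dx)=\int\psi\,d\Lambda_H.$$
For any $f_0\in\mathbb R^m\times[0,\infty)^m$, set
$$f(z)=f_0+\sum_e\gamma_e\big((z\cdot e)_+\big).\tag{10}$$
This decoder is $L$-Lipschitz and $f_u(te)=\gamma_e(ut)/u$. By (8), it generates $H$.

**Step 4: (c) implies (b).** Take (10) with $f_0=0$, and any $u_j\to\infty$. Interpolate each curve linearly on a finite grid starting at $0$, and keep it constant after the last knot. This gives $L$-Lipschitz decoders that are ReLU networks with one hidden layer. They converge pointwise to $f$ as the grid becomes finer and longer.

Using the same $Z$ and $W$, we can therefore choose $f_j$ with $P(|X_j-X|>1)\le\bar F(u_j)/j$. If $\psi$ vanishes on the ball of radius $\eta$, then
$$|E\psi(X_j/u_j)-E\psi(X/u_j)|\le\frac{C\bar F(u_j)}j+\frac C{u_j}P(|X|>\eta u_j-1)=o(\bar F(u_j)).$$
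This gives (b). With $f_0=0$, all four steps preserve the property $\sigma=0$. ∎

### B.2 Proof of Proposition 2 and Corollary 1

Dividing $f$ by $L$ and $H$ by $L^\alpha$, we may assume $L=1$. For (i), Proposition 1 gives $1$-Lipschitz curves $\gamma_e$ in $\mathbb R^m$, starting at $0$. Outside the origin, $\Lambda_H$ is the sum of the images of $\nu$ under these curves.

**Step 1: $H$ is atomic.** The union $\Gamma$ of the curves is $\sigma$-compact and carries $\Lambda_H$. By Fubini's theorem, for almost every $r>0$ the measure $H$ is carried by $\{v:rv\in\Gamma\}$.

Banach's indicatrix formula gives
$$\int_0^\infty\#\{t\le T:|\gamma_e(t)|=r\}\,dr\le T.$$
So $\{v:rv\in\Gamma\}$ is also countable for almost every $r$. Hence $H=\sum_iw_i\delta_{v_i}$ with distinct $v_i$ and $w_i>0$.

**Step 2: The curves change direction only at the origin.** On the open set $\{\gamma_e\ne0\}$, the direction $\gamma_e/|\gamma_e|$ is locally Lipschitz. It lies in the countable set $\{v_i\}$ at almost every time, because $\Lambda_H$ gives no mass to the other directions.

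A locally Lipschitz function of one variable has zero derivative almost everywhere on each level set. The direction therefore has zero derivative almost everywhere, and it is constant on each component of $\{\gamma_e\neq0\}$.

**Step 3: A light ray cannot be explored early.** Suppose $\gamma_e(t)=rv_i$ with $r>0$. By Step 2, the curve has covered the segment from $0$ to $rv_i$ by time $t$. For $0<r'<r$, it has thus spent a time at least $r-r'$ in $[r',r]v_i$. The density of $\nu$ is decreasing, so
$$\alpha t^{-\alpha-1}(r-r')\le\Lambda_H([r',r]v_i)=w_i(r'^{-\alpha}-r^{-\alpha}).$$
Dividing by $r-r'$ and letting $r'\uparrow r$ gives $r\le w_i^qt$. Also $r\le t$. Hence $r\le s_it$, where $s_i=\min(1,w_i^q)$.

**Step 4: The budget.** The sets $\{rv_i:r>s_i\}$ are disjoint, and by Step 3 they are visited only at times $t>1$. Consequently
$$\sum_iw_is_i^{-\alpha}\le N\,\nu((1,\infty))=N.$$
Since $1-\alpha q=q$, we have $w_is_i^{-\alpha}=\Phi(w_i)$. This proves (i).

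**Step 5: The converse.** Assume $2K\sum_i\Phi(w_i)\le N$, with $K=4(\alpha+4)$. Call an atom large if $w_i^q>1/(2K)$, and small otherwise.

A large atom is produced by $\lceil w_i\rceil$ copies of the $1$-Lipschitz line $t\mapsto(w_i/\lceil w_i\rceil)^{1/\alpha}tv_i$. For such an atom, $\lceil w_i\rceil\le2K\Phi(w_i)$.

Place the small atoms in groups one at a time, opening a new group whenever the sum of the $w_i^q$ in the current group would exceed $1/K$. Each closed group has sum greater than $1/(2K)$. So there are at most $\lceil2K\sum_{\rm small}\Phi(w_i)\rceil$ groups, and Proposition 4 produces each of them with one curve.

In total we use at most $\lceil2K\sum_i\Phi(w_i)\rceil\le N$ curves. We set the remaining curves to zero and apply Proposition 1. This proves (ii).

**Step 6: The corollary.** The sum $\sum_i\Phi(p_i/L^\alpha)$ is finite exactly when $\sum_ip_i^q$ is finite, and it then tends to $0$ as $L\to\infty$. This gives the characterization. For $0<c\le1$, the inequality $\sum_i\Phi(p_i/L^\alpha)\le c$ is equivalent to $\sum_ip_i^q\le cL^{1-q}$. Taking $c=1$ and $c=1/(2K)$ gives the bounds on $L^*$. ∎

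### B.3 Proof of Proposition 3

**Part (i).** Take the mixture of Proposition 5. Put $y_i=(v_i,\tau_i\mathbf 1)\in\mathbb R^{2m}$ and $w_i=\omega_i|y_i|^\alpha/z_{\tau_i}$, so that $\sum_iw_i^q<\infty$.

Apply Proposition 4 to the vectors $y_i/|y_i|$ and the weights $w_i/L^\alpha$, with $L$ large, and multiply the curve by $L$. We obtain an $L$-Lipschitz curve $\gamma$. Outside the origin, it maps $\nu$ to the sum over $i$ of the images of $(\omega_i/z_{\tau_i})\nu$ under $t\mapsto ty_i$. By (5),
$$\int G_{\gamma(t)}\,\nu(dt)=\sum_i\omega_i\Lambda_{K_{\tau_i}(\cdot,v_i)\varsigma}=\Lambda_{g\varsigma}\quad\text{on }\mathbb R^m\setminus\{0\}.$$
By (10), the decoder $f(z)=(0,\mathbf 1)+\gamma(z_+)$ has the required properties.

**Part (ii).** Let $s=\alpha d$, so that $q=d/(s+d)$. Fix an integer $k>s$ and put $q'=d/(k+d)<q$.

Let $\Delta_l$ be the forward difference of step $\tau$ in the $l$-th coordinate of $\mathbb R^m$, acting on functions or measures. Set $D_\tau=\Delta_1^k\cdots\Delta_m^k$. We write $|D_\tau G|$ for the variation measure of $D_\tau G$.

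**Step 1: A diagonal Gaussian has fine structure only near its mean.** For $p\ge0$ and $R\ge2k\sqrt m\,\tau$, we claim
$$|D_\tau G_{(a,b)}|\big(\{|x-a|\ge R\}\big)\le C_p\,\tau^k|b|^pR^{-k-p}.\tag{11}$$

The measure $D_\tau G_{(a,b)}$ is a product of $m$ signed measures on the line, each of total variation at most $2^k$. If $|x-a|\ge R$, then $|x_l-a_l|\ge\rho:=R/\sqrt m\ge2k\tau$ for some $l$. It suffices to bound the variation of the $l$-th factor on that set.

This variation is zero if $b_l=0$. Otherwise let $\varphi$ be the density of $\mathcal N(0,b_l^2)$. Writing the $k$-th difference as an integral of $\varphi^{(k)}$ over $[0,\tau]^k$ bounds the variation by
$$\tau^k\int_{|y|\ge\rho/2}|\varphi^{(k)}(y)|\,dy\le\tau^k(2/\rho)^{k+p}\int|y|^{k+p}|\varphi^{(k)}(y)|\,dy=C\tau^kb_l^p\rho^{-k-p}.$$
This proves (11). For $p=0$, the bound $C(\tau/R)^k$ holds for all $R>0$, because the total variation is at most $2^{km}$.

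**Step 2: The target.** For $j\ge1$, let $\tau_j=2^{-j^2}$ and $\beta_j=j^{-1-\alpha}$. Define
$$g(\theta)=c_0+\sum_{j\ge1}\beta_j\tau_j^s\cos(\theta_1/\tau_j),\qquad c_0=1+\sum_j\beta_j.$$
The functions $\tau^s\cos(\theta_1/\tau)$, $0<\tau\le1$, are bounded in $C^s$. Hence $g\in C^s$ and $g\ge1$. The measure $\Lambda_{g\varsigma}$ has a density $\lambda(x)$ proportional to $|x|^{-\alpha-m}g(x/|x|)$.

Fix a closed cube $Q\subset\{2\le|x|\le3\}$ inside the open positive orthant. We claim that there is $c>0$ such that, for all large $j$,
$$|D_{\tau_j}\lambda|\ge c\,\beta_j\tau_j^s\quad\text{on a set }Q_j\subset Q\text{ of volume at least }c.\tag{12}$$

Let $\phi(x)=x_1/|x|$. Taylor's formula gives, uniformly on $Q$,
$$D_\tau\big(|x|^{-\alpha-m}e^{\mathrm i\phi/\tau}\big)=V(x)e^{\mathrm i\phi/\tau}+O(\tau),\qquad V(x)=|x|^{-\alpha-m}\prod_{l=1}^m\big(e^{\mathrm i\partial_l\phi(x)}-1\big)^k.$$
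On $Q$ we have $0<|\partial_l\phi|\le1/2$ for every $l$, so $V$ does not vanish. Since $\partial_1\phi\neq0$, the Riemann–Lebesgue lemma gives
$$\int_Q\big(\operatorname{Re}(Ve^{\mathrm i\phi/\tau})\big)^2\to\frac12\int_Q|V|^2>0.$$
The integrand is uniformly bounded. For small $\tau$, it therefore exceeds a fixed positive constant on a set whose volume is bounded below. This gives (12) for the $j$-th term of the series.

The other terms are negligible. The constant term contributes $O(\tau_j^{km})$. A term $i<j$ contributes $O(\beta_i\tau_i^{s-km}\tau_j^{km})$, so these terms total $O(\tau_j^s(\tau_j/\tau_{j-1})^{km-s})$. The terms $i>j$ total $O(\tau_{j+1}^s)$. All three bounds are $o(\beta_j\tau_j^s)$, which proves (12).

**Step 3: A shell in which the curves spend little time.** Suppose a Lipschitz decoder generates $g\varsigma$. Take curves $\gamma_e=(a_e,b_e)$ as in (3) and divide them by $L$. They are now $1$-Lipschitz, and $\lambda$ is multiplied by a constant, which only changes $c$ in (12).

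Fix a large integer $J$, and an integer $T\ge2$ with $T^{-\alpha}\le\tau_J^k$. *No constant below depends on $J$.* Substituting $t'=rt$ and integrating first in $r$ gives
$$\int_1^T\!\!\int_1^T\mathbf 1\Big\{\frac12\le\frac{|a_e(rt)|}r\le\frac92\Big\}\frac{dt}t\frac{dr}r\le\log9\int_1^{T^2}\frac{dt'}{t'}=2\log9\,\log T.$$
After a rescaling (9) with a suitable $r\in[1,T]$, we may therefore assume
$$\sum_e\int_1^T\mathbf 1\Big\{\frac12\le|a_e(t)|\le\frac92\Big\}\frac{dt}t\le2N\log9.\tag{13}$$

A *piece* is a pair $\iota=(e,i)$ with $i$ an integer, $1\le i<T$. Its arc is $a_e([i,i+1])$, and its mass is $w_\iota=\nu([i,i+1])\le\alpha i^{-1-\alpha}$. Call the piece *active* if its arc meets $\{1\le|x|\le4\}$.

For an active piece, the indicator in (13) equals one on a subinterval of $[i,i+1]$ of length $1/2$. The piece thus contributes at least $1/(4i)$ to (13). Since $w_\iota^q\le\alpha^q/i$,
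$$\sum_{\iota\text{ active}}w_\iota^q\le8N\alpha^q\log9.\tag{14}$$

**Step 4: The cost of one scale.** Let $j\le J$ be large, and put $\tau=\tau_j$ and $y_j=\beta_j\tau^{s+d}$. For each active piece with $w_\iota>y_j$, remove from $Q_j$ the points within distance
$$R_\iota=\tau(w_\iota/y_j)^{1/(k+d)}$$
of its arc. This removes a volume at most $CR_\iota^d$. Indeed, for $R_\iota\le1$ these points are covered by $O(1/R_\iota)$ balls of radius $2R_\iota$, and for $R_\iota>1$ the volume of $Q$ suffices.

Let $A$ be the remaining set. By (12) and (3),
$$c\beta_j\tau^s\Big(c-C\sum_\iota R_\iota^d\Big)\le\int_A|D_\tau\lambda|\le\sum_e\int|D_\tau G_{\gamma_e(t)}|(A)\,\nu(dt).$$
We split the right side into five contributions.

- For $t\le1$, the mean is at distance at least $1$ from $Q$, and $|b_e(t)|\le t$. By (11) with $p=\alpha+1$, these times contribute at most $C\tau^k$.
- On inactive pieces the mean is also at distance at least $1$ from $Q$. By (11) with $p=0$, they contribute at most $C\tau^k$ in total.
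- The times $t>T$ contribute at most $CT^{-\alpha}\le C\tau^k$.
- An active piece with $w_\iota\le y_j$ contributes at most $Cw_\iota$.
- An active piece with $w_\iota>y_j$ contributes at most $Cw_\iota(\tau/R_\iota)^k=Cy_j(w_\iota/y_j)^{q'}$, again by (11).

On the left side, $\beta_j\tau^sR_\iota^d$ also equals $y_j(w_\iota/y_j)^{q'}$. Moreover $\tau_j^k=o(\beta_j\tau_j^s)$. Hence there is $j_0$, independent of $J$, such that for $j_0\le j\le J$,
$$\beta_j\tau_j^s\le Cy_j\sum_{\iota\text{ active}}\min\Big\{\frac{w_\iota}{y_j},\Big(\frac{w_\iota}{y_j}\Big)^{q'}\Big\}.$$

**Step 5: Summing over scales.** Multiply this inequality by $y_j^{q-1}$. Since $q(s+d)=d$, the left side becomes $\beta_j^q=1/j$. Thus
$$\frac1j\le C\sum_{\iota\text{ active}}w_\iota^q\min\Big\{\Big(\frac{w_\iota}{y_j}\Big)^{1-q},\Big(\frac{y_j}{w_\iota}\Big)^{q-q'}\Big\}.$$
Both exponents are positive and $y_{j+1}\le y_j/2$. The sum of the minimum over $j$ is therefore bounded, uniformly in $w_\iota$. With (14), we obtain $\sum_{j=j_0}^J1/j\le C$ for every $J$, a contradiction. ∎

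### B.4 Proof of Proposition 4

Let $\kappa=2^q$ and $h_i=(w_i/8)^q$. Define
$$\lambda_i(r)=\begin{cases}2\alpha,&0<r\le h_i,\\ \alpha w_ir^{-\alpha-1}-2\alpha,&h_i<r\le\kappa h_i,\\0,&r>\kappa h_i.\end{cases}$$
Since $\kappa^{\alpha+1}=2$, we have $2\alpha\le\lambda_i\le6\alpha$ on $(0,\kappa h_i]$. Moreover,
$$\sum_{j\in\mathbb Z}2^{-j}\lambda_i(\kappa^{-j}r)=\alpha w_ir^{-\alpha-1}\qquad(r>0).\tag{15}$$
Indeed, for $r\in(h_i,\kappa h_i]$ the terms $j<0$ vanish and the terms $j\ge1$ sum to $2\alpha$. The identity extends to all $r$ because both sides are halved when $r$ is replaced by $\kappa r$.

Let $M_i=\int\lambda_i$. Since $\kappa-1\le q$, we have $M_i\le2\alpha(1+3q)h_i=2\alpha q(\alpha+4)h_i$. As $\sum_ih_i\le1/K$,
$$\sum_iM_i\le\frac{\alpha q}2\le1-2^{-\alpha q}=\nu([1,\kappa]).$$
We can thus choose consecutive intervals $I_i\subset[1,\kappa]$ with $\nu(I_i)=M_i$.

Split $I_i$ into two intervals of equal $\nu$-mass. On the first, let $\rho_i$ be the increasing map that sends $\nu$ to $\frac12\lambda_i(r)\,dr$. On the second, let $\rho_i$ be the decreasing map with the same property. Then $\rho_i$ goes from $0$ to $\kappa h_i$ and back, with
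$$|\rho_i'(t)|=\frac{2\alpha t^{-\alpha-1}}{\lambda_i(\rho_i(t))}\le1.$$

Set $\gamma=\rho_iv_i$ on $I_i$ and $\gamma=0$ on the rest of $[1,\kappa]$. Extend it by $\gamma(\kappa t)=\kappa\gamma(t)$ and $\gamma(0)=0$. The curve consists of $1$-Lipschitz excursions from the origin on non-overlapping intervals, so it is $1$-Lipschitz.

The excursion on $\kappa^jI_i$ puts the radial density $\kappa^{-j(\alpha+1)}\lambda_i(\kappa^{-j}r)$ on the ray through $v_i$. Summing over $j$ with (15), and then over $i$, gives $\Lambda_H$. ∎

### B.5 Proof of Proposition 5

Fix $\eta>0$ with $\alpha d(1+\eta)<s$, and let $B=3\max g/\min g$. For a measure $\pi$ on $\mathbb S$, write $T_\tau\pi=\int K_\tau(\cdot,v)\,\pi(dv)$. For a function $h$, write $T_\tau h=T_\tau(h\varsigma)$.

**Step 1: The kernel.** In polar coordinates,
$$K_\tau(\theta,v)=\frac{C_m}{z_\tau\tau^m}\int_0^\infty r^{\alpha+d}\exp\Big(-\frac{|r\theta-v|^2}{2\tau^2}\Big)dr.$$
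On $\mathbb S\times\mathbb S$ this depends only on $\theta\cdot v$. So $T_\tau$ is symmetric and maps $\Pi_\ell$ into itself. It also preserves integrals.

A derivative of order $k$ in $(\theta,v)$ of the exponential is at most $C_k\tau^{-k}(1+r)^ke^{-(r-1)^2/4}$ in absolute value on $\mathbb S\times\mathbb S$. Hence
$$\|K_\tau\|_{C^k(\mathbb S\times\mathbb S)}\le C_k\tau^{-m-k}.\tag{16}$$

By symmetry, $T_\tau h(v)=z_\tau^{-1}E[|Y|^\alpha h(Y/|Y|)]$ with $Y=v+\tau W$. Since $\big|Y/|Y|-v\big|\le2\tau|W|$, Bernstein's inequality gives $\|T_\tau h-h\|_\infty\le C\tau\ell\|h\|_\infty$ for $h\in\Pi_\ell$. Choose $c_1\in(0,1]$ such that $T_{c_1/\ell}-I$ has norm at most $1/(B+1)$ on $\Pi_\ell$, for every $\ell\ge1$.

**Step 2: One scale.** Let $h\in\Pi_\ell$ satisfy $0<\max h\le B\min h$, and put $\tau=c_1/\ell$. We claim that there is a positive measure $\pi$ of mass $\int h\,d\varsigma$, carried by at most $C\ell^{d(1+\eta)}$ points, such that
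$$\|T_\tau\pi-h\|_{C^s}\le C_*\ell^{-s-1}\|h\|_\infty.\tag{17}$$
The constants do not depend on $h$ or $\ell$.

The Neumann series gives $\tilde h\in\Pi_\ell$ with $T_\tau\tilde h=h$ and $\|\tilde h-h\|_\infty\le\|h\|_\infty/B$. In particular $\tilde h\ge0$. By Tchakaloff's theorem, choose $\pi$ that agrees with $\tilde h\varsigma$ on $\Pi_{\ell'}$, where $\ell'=\lceil\ell^{1+\eta}\rceil$. It has the stated mass and number of points.

Let $\partial$ be a derivative in $\theta$, taken in a chart, of order at most $\lceil s\rceil$. Then
$$\partial(T_\tau\pi-h)(\theta)=\int\partial K_\tau(\theta,v)\,(\pi-\tilde h\varsigma)(dv).$$
We may subtract any element of $\Pi_{\ell'}$ from the integrand. By Jackson's inequality of order $k$ and (16), the integral is at most
$$C_k\|h\|_\infty\,\ell^{m+\lceil s\rceil+k}\,\ell^{-k(1+\eta)}$$
in absolute value. Choosing $k\eta\ge m+\lceil s\rceil+s+1$ proves (17).

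**Step 3: Approaching $g$ from below.** Each discretization error will be absorbed at the finer scales, while a margin keeps all increments positive. Set
$$\ell_j=2^j\ell_0,\qquad\epsilon_j=J_s(\|g\|_{C^s}+1)\ell_j^{-s},\qquad M=\frac6{1-2^{-s}}.$$
Take $\ell_0$ so large that
$$\sum_j\epsilon_j\le1,\qquad(M+1)\epsilon_0\le\tfrac12\min g,\qquad C_*\max(9,\max g)\,\ell_j^{-s-1}\le\epsilon_j\ \text{ for all }j.$$

We construct inductively measures $\pi_j$ and errors $\rho_j$ with $\|\rho_j\|_{C^s}\le\epsilon_j$. Given those of index less than $j$, let $g_j=g-\sum_{i<j}\rho_i$. Then $\|g_j\|_{C^s}\le\|g\|_{C^s}+1$, so some $P_j\in\Pi_{\ell_j}$ satisfies $\|P_j-g_j\|_\infty\le\epsilon_j$. Put
$$h_0=P_0-M\epsilon_0,\qquad h_j=P_j-P_{j-1}+6\epsilon_{j-1}\quad(j\ge1).$$

We have $\frac12\min g\le h_0\le\max g$. For $j\ge1$,
$$\|P_j-P_{j-1}\|_\infty\le\epsilon_j+\|\rho_{j-1}\|_\infty+\epsilon_{j-1}\le3\epsilon_{j-1},$$
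so $3\epsilon_{j-1}\le h_j\le9\epsilon_{j-1}$. Step 2 therefore applies to $h_j$ and gives $\pi_j$. By (17), the error $\rho_j=T_{c_1/\ell_j}\pi_j-h_j$ satisfies $\|\rho_j\|_{C^s}\le\epsilon_j$. This completes the induction.

**Step 4: Conclusion.** Since $6\epsilon_{j-1}=M(\epsilon_{j-1}-\epsilon_j)$, the sum of the $h_i$ telescopes:
$$\sum_{i\le j}T_{c_1/\ell_i}\pi_i=P_j-M\epsilon_j+\sum_{i\le j}\rho_i=g+(P_j-g_j)-M\epsilon_j+\rho_j.$$
The right side converges uniformly to $g$. Listing the atoms of all the $\pi_j$ gives the required mixture.

For $j\ge1$, the measure $\pi_j$ has mass $O(\ell_j^{-s})$ and $O(\ell_j^{d(1+\eta)})$ atoms. By Hölder's inequality, the $q$-th powers of its weights sum to at most
$$C\ell_j^{d(1+\eta)(1-q)-sq}=C\ell_j^{-q(s-\alpha d(1+\eta))}.$$
This is summable in $j$, and $\pi_0$ has finitely many atoms. ∎
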